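# Sharp Capacity Bounds for Random Insertion Channels with Large Insertion Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When insertions are rare and short, the capacity lost to them is, to leading order, the entropy of the insertion pattern. This paper determines how much capacity can remain when that entropy is large. We consider $q$-ary channels that insert uniformly random symbols. The number of symbols inserted per input symbol is i.i.d., independent of the input, and has an arbitrary distribution with entropy $H$ nats. As $H\to\infty$, the largest capacity among these channels is asymptotic to $\frac e2e^{-H}$ nats for $q=2$, and to $(\ln q)e^{-H/\ln q}$ nats for each fixed $q\ge3$. Up to a factor depending only on $q$, these expressions bound the capacity at every $H$, and infinite entropy forces zero capacity. The binary alphabet is exceptional: geometric insertion lengths are asymptotically optimal for it, whereas rare long bursts are asymptotically optimal for every larger alphabet. The converses require no moment, tail or regularity condition on the insertion lengths.

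## I. Introduction

Insertions occur in DNA storage, in recording systems with timing errors, and in links where data symbols are separated by idle periods of unknown length. Dobrushin [2] proved a coding theorem for memoryless synchronization channels with finite expected output length. His capacity formula is a limit over block lengths, so most later work has concerned bounds and asymptotic regimes.

The classical lower bounds charge the receiver for finding the transmitted symbols. They originate with Gallager [3] and Zigangirov [4], and were refined in [6]. If no symbol is overwritten and the insertion pattern has entropy $H$ per input symbol, this reasoning gives the rate $\ln q-H$. A version for intermittent communication appears in [5]. This rate says nothing once $H\ge\ln q$.

Upper bounds usually reveal part of the insertion pattern and evaluate the resulting channel numerically, one model at a time [7], [8]. For the deletion channel, second-moment arguments bound the rate of i.i.d. inputs [10]–[12], but these are not bounds on the capacity.

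In the low-noise regime, Tegin and Duman [1] adapted the method of Kanoria and Montanari [9] to two binary insertion models with insertion probability $\alpha$. In both, the leading loss is $\alpha\ln(1/\alpha)$, which is also the leading term of the entropy of the insertion pattern. This raises the question of whether entropy limits the capacity outside that regime, and for other insertion lengths. To our knowledge, no converse was known that depends only on $q$ and $H$ and tends to zero as $H$ grows.

In this paper, we find the asymptotically best such converse. Let $C_q^*(H)$ be the supremum of the capacity over all $q$-ary channels with uniform inserted symbols and i.i.d. insertion lengths of entropy at least $H$. The class is defined in Section II and contains both models of [1]. Our main results are the following. For the binary alphabet,

$$C_2^*(H)=\Big(\frac e2+o(1)\Big)e^{-H}\qquad(H\to\infty).$$

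For each $q\ge3$, there are constants $K_q,\gamma_q>0$ such that, for all $H\ge0$,

$$1\le\frac{C_q^*(H)}{(\ln q)\,e^{-H/\ln q}}\le1+K_qe^{-\gamma_qH}.$$

The two formulas come from two ways of communicating. With geometric insertion lengths, the sender can modulate a small bias in the output, at a rate of order $e^{-H}$. With rare long bursts, the receiver can locate only the unusually long intact stretches of the input, at rate $(\ln q)e^{-H/\ln q}$. Since $\ln2<1<\ln3$, the first method wins only for binary inputs. Both schemes are elementary. The second uses the idea of discarding short fragments, which gives the exponential capacity formula of the torn-paper channel of Shomorony and Vahid [13]. Our contribution is the converse: no length distribution and no code does asymptotically better. The constants in the bounds for finite $H$ are not optimized, and we claim no numerical improvement for the two models of [1].

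The converse starts from the link between likelihood ratios and intersections of two renewal processes, used in random coin tossing by Harris and Keane [14]; see also [15]. We hold one process partly fixed, following an idea of Birkner [16]. This leads to a pinning model of the kind studied for power-law gaps in [17]. The binary proof also uses Birch's device of conditioning on an earlier hidden state [18]. The main new steps are Lemmas 3, 4 and 12, which handle arbitrary length distributions.

Section II gives the model, and Section III develops a general upper bound. Sections IV and V treat nonbinary and binary alphabets, respectively. Section VI concludes.

*Notation:* Logarithms are natural, $h$ is the binary entropy function, $y_+=\max\{y,0\}$, and $[n]=\{1,\dots,n\}$. Relative entropy is denoted by $\mathrm{KL}$. The letter $K$ denotes absolute constants whose value may change.

## II. Preliminaries

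An insertion channel is specified by a law $\nu$ on the positive integers and a set $\mathcal O$ of positive integers. Let the *steps* $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$ and independent of the input. Put $S_0=0$ and $S_i=\xi_1+\dots+\xi_i$. On input $x\in[q]^n$, the output $Y$ has length $S_n$. Position $S_i$ carries $x_i$ unless $\xi_i\in\mathcal O$. All remaining positions carry independent uniform symbols. Three examples follow.

**1) Simple insertion channel:** $\nu(1)=1-\alpha$, $\nu(2)=\alpha$ and $\mathcal O=\emptyset$. This is the first model of [1], with input and output read backwards.

**2) Gallager insertion channel:** the same $\nu$, with $\mathcal O=\{2\}$.

**3) Geometric insertion channel:** $\nu$ is geometric and $\mathcal O=\emptyset$.

The capacity $C$ is the supremum of the rates per input symbol that are achievable with vanishing error probability. We write

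$$c(z)=-\ln\nu(z),\qquad H=\mathbb E\,c(\xi),\qquad \Delta=\mathbb E|c(\xi)-H|,$$

where $\Delta$ is used only if $H<\infty$. Inside expectations, we abbreviate $c(\xi)$ to $c$, and likewise for other functions of a step. Since $\mathbb E\xi$ may be infinite, we prove the coding statements that we need.

**Lemma 1.** We have $C\le\limsup_n\frac1n\max I(X^n;Y)$. If $H<\infty$, then $H(S_n)=o(n)$, and for every $n$ and every input law,

$$C\ge\frac{I(X^n;Y)-H(S_n)}n.\tag{1}$$

*Proof.* The first claim follows from Fano's inequality. The sum $S_n$ is determined by the number of occurrences of each step value, so

$$\frac{H(S_n)}n\le\sum_z\min\Big\{h(\nu(z)),\frac{\ln(n+1)}n\Big\}.$$

This tends to zero by dominated convergence, because $\sum_zh(\nu(z))\le H+1$.

For (1), use random codewords made of $k$ independent blocks, and let $I=I(X^n;Y)$. With probability tending to one, the vector of output block lengths lies in a fixed set of size at most $e^{k(H(S_n)+\epsilon)}$. The decoder accepts a codeword if some parsing in this set gives total information density at least $k(I-\epsilon)$. The transmitted codeword is accepted with probability tending to one. By Markov's inequality, an independent codeword passes with a given parsing with probability at most $e^{-k(I-\epsilon)}$. A union bound proves (1). ∎

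For the converses, fix a cutoff $D\le\infty$ with $\nu([1,D])>0$, and give the receiver

$$\Sigma=(\xi_i\mathbf 1\{\xi_i>D\})_{i\ge1}.$$

Steps larger than $D$ are called *revealed*. Given $\Sigma$, the other steps are i.i.d. with law $\nu_D=\nu(\,\cdot\mid[1,D])$. Put $V(z)=\nu_D([z,\infty))$. Under $\nu_D$,

$$\mathbb P(V(\xi)\le v)\le v,\qquad\text{and hence}\qquad\mathbb E\ln(1/V)\le1.\tag{2}$$

Let $\hat Y$ be $Y$ followed by infinitely many independent uniform symbols. Let $P_{x|\Sigma}$ be its law given $x$ and $\Sigma$, and let $\mathsf U$ be the i.i.d. uniform law. Since $\Sigma$ is independent of the input and $(\hat Y,S_n)$ determines $Y$,

$$I(X^n;Y)\le I(X^n;\hat Y\mid\Sigma)+H(S_n\mid\Sigma).$$

The last term is at most $\ln(nD)$ if $D<\infty$, and is $o(n)$ if $H<\infty$. In either case,

$$C\le\limsup_{n\to\infty}\frac1n\max_x\mathbb E\,\mathrm{KL}(P_{x|\Sigma}\|\mathsf U).\tag{3}$$

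We will also use the following case of the hypercontractive inequality.

**Theorem 2** (Bonami [19]). If $f(y)=\sum_A\hat f(A)\prod_{j\in A}y_j$ on $\{\pm1\}^d$ with the uniform measure, then $\|f\|_8^2\le\sum_A7^{|A|}\hat f(A)^2$.

## III. Bounding the Rate: The Cost of Locating Symbols

We assign a cost to each step. Partition the support of $\nu_D$ into finite classes. For $z$ in the class $B$, let

$$w(z)=\left[\ln\frac{\nu_D(B)\,V(\max B)}{\max_{z'\in B}\nu_D(z')}\right]_+,\tag{4}$$

and let $w(z)=0$ for $z>D$. For $T=\{i_1<\dots<i_k\}\subset[n]$, define

$$\Psi(T)=\sum_{e=1}^{k-1}\max\{w(\xi_l):i_e<l\le i_{e+1}\}.$$

Thus, moving from one element of $T$ to the next costs as much as the most expensive step between them.

**Lemma 3.** For every input $x$,

$$\mathbb E\,\mathrm{KL}(P_{x|\Sigma}\|\mathsf U)\le\mathbb E\ln\sum_{T\subset[n]}(q-1)^{|T|}e^{-\Psi(T)}.\tag{5}$$

If $D=\infty$ and $\alpha=1-\max_z\nu(z)$, then (5) also holds with $w$ replaced by $\max\{w,\alpha/10\}$.

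*Proof.* Let $S'$ be a conditionally independent copy of $S$ given $\Sigma$. We identify each walk with its set of $n$ positions, and write $\mathbb E'$ for the average over $S'$. The density of $P_{x|\Sigma}$ with respect to $\mathsf U$ is

$$L(y)=\mathbb E'\prod_{i:\,\xi_i'\notin\mathcal O}q\,\mathbf 1\{y_{S_i'}=x_i\}.$$

Evaluate it at $\hat Y$ and average over the uniform output symbols. Positions outside $S$ contribute a factor one, and positions in $S$ contribute at most $q$. Hence

$$\mathbb E[L(\hat Y)\mid S,\Sigma]\le\mathbb E'q^{|S\cap S'|}=\sum_T(q-1)^{|T|}\,\mathbb P'(S_i\in S'\text{ for all }i\in T).$$

Now condition only on $\Sigma$ and the classes of the steps of $S$. By Jensen's inequality, it suffices to show that the event in the last sum has conditional probability at most $e^{-\Psi(T)}$.

Let $i<i'$ be consecutive elements of $T$. Suppose that $S'$ has reached $S_i$, and expose both walks up to that position. Take $l\in(i,i']$ with $w(\xi_l)>0$, and let $B$ be its class. After we condition on the other steps of $S$, the next target is $z_0+\xi_l$ for a fixed $z_0$. It is hit with probability at most

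$$\frac{\max_B\nu_D}{\nu_D(B)}\,\mathbb E'|S'\cap(z_0+B)|.$$

The set $z_0+B$ lies in an interval of $\max B$ integers. Every step of $S'$, revealed or not, is at least $\max B$ with probability at least $V(\max B)$. The expected number of visits to the interval is therefore at most $1/V(\max B)$. So the target is hit with probability at most $e^{-w(\xi_l)}$. Choosing the best $l$ and multiplying over consecutive pairs proves (5).

For the last claim, let $\bar m(d)$ be the probability that a walk with step law $\nu$ misses the point $d\ge1$. Then

$$\bar m(d)=\mathbb P(\xi>d)+\sum_{z<d}\nu(z)\bar m(d-z).$$

Induction gives $\bar m(d)\ge\prod_{z\le d}(1-\nu(z))$. Apart from one largest atom, every atom has mass at most $1/2$, and $1-y\ge4^{-y}$ on $[0,1/2]$. Thus $\bar m(d)\ge\alpha/4$, and each target is also hit with probability at most $e^{-\alpha/10}$. ∎

The costs may be spread over many scales. The next lemma reduces the sum in (5) to one scale at a time. Fix $t_0\ge0$, let $\Psi_0$ be defined like $\Psi$ with $\min\{w,t_0\}$ in place of $w$, and put

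$$W_\ell=\sum_{\emptyset\ne T\subset[\ell]}(q-1)^{|T|}e^{-\Psi_0(T)},\qquad p_t=\mathbb P(w>t),\qquad\Lambda(\theta)=\int_{t_0}^\infty\min\{1,\theta p_t\}\,dt.$$

**Lemma 4.** Assume that $D<\infty$ or $H<\infty$, and let $w$ be a cost allowed by Lemma 3. Suppose that $a>0$ and $\kappa\ge1$ satisfy

$$\mathbb E[W_\ell\mid w(\xi_2),\dots,w(\xi_\ell)\le t]\le\kappa e^{a\ell}\tag{6}$$

for all $\ell\ge1$ and $t\ge t_0$ for which the conditioning is defined.

(i) If $0<\theta<1/a$, then

$$C\le\max\Big\{\ln q,\ \frac{2e\kappa\max\{1,1/\theta\}}{1-\theta a}\Big\}\,e^{-\Lambda(\theta)}.$$

(ii) If $1<a\le\ln q$ and $s_0=p_{t_0}/a$, then

$$C\le\kappa\,(\ln q)\,\frac{\pi s_0}{\sin\pi s_0}\,e^{-\Lambda(1/a)},$$

where the fraction equals one at $s_0=0$.

*Proof.* In case (ii), set $\theta=1/a$. If $p_{t_0}=0$, both claims follow from $C\le\ln q$. Otherwise, choose a finite $t'>t_0$ with $p_t>0$ on $[t_0,t')$, and put

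$$s_t=\min\{1,\theta p_t\},\qquad\Lambda'=\int_{t_0}^{t'}s_t\,dt,\qquad\tau_t=\Lambda'/s_t.$$

For a level $t$, cut $[n]$ into blocks just before each index $l$ with $w(\xi_l)>t$. Let $J_t(T)$ be the number of consecutive pairs of $T$ that lie in different blocks. Then

$$\Psi(T)=\Psi_0(T)+\int_{t_0}^\infty J_t(T)\,dt\ge\int_{t_0}^{t'}\big(\Psi_0(T)+\tau_tJ_t(T)\big)\frac{s_t\,dt}{\Lambda'}.$$

By Hölder's inequality, the logarithm in (5) is at most the average of

$$\ln\sum_T(q-1)^{|T|}e^{-\Psi_0(T)-\tau_tJ_t(T)}\tag{7}$$

under the probability measure $s_t\,dt/\Lambda'$.

A nonempty $T$ meets $J_t(T)+1$ blocks. If we drop the part of $\Psi_0$ that comes from pairs in different blocks, we find that (7) is at most

$$\tau_t+\sum_{\text{blocks}}\ln(1+e^{-\tau_t}W_{\text{block}}).$$

Condition on the cuts, and apply Jensen's inequality and (6). Each index after the first starts a block with probability $p_t$. The length of a block is dominated by a geometric variable $\Gamma_{p_t}$ on $\{1,2,\dots\}$ with mean $1/p_t$. Hence (7) has expectation at most

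$$\tau_t+(n+1/p_t)f(p_t,\tau_t),\qquad f(p,\tau)=p\,\mathbb E\ln(1+\kappa e^{a\Gamma_p-\tau}).$$

It remains to show that $f(p,\tau)\le Ae^{-s\tau}$ for $p\le p_{t_0}$, where $s=\min\{1,\theta p\}$ and $A$ is the stated prefactor. Indeed, $s_t\tau_t=\Lambda'$, and the terms not proportional to $n$ have finite average. So (3) then gives $C\le Ae^{-\Lambda'}$, and we let $\Lambda'$ increase to $\Lambda(\theta)$.

In case (i), use $\ln(1+y)\le y^s/s$ and $p/s\le\max\{1,1/\theta\}$, together with

$$\mathbb Ee^{sa\Gamma_p}=\frac{pe^{sa}}{1-(1-p)e^{sa}}\le\frac{ep}{1-e^{-(1-\theta a)p}}\le\frac{2e}{1-\theta a}.$$

In case (ii), $s=p/a<1$. For every real $y$,

$$p\,\mathbb E(\Gamma_p-y)_+\le e^{-py},$$

because the left side equals $(1-p)^{\lfloor y\rfloor}(1-p(y-\lfloor y\rfloor))$ for $y\ge0$, and $1-py$ for $y<0$. Also $\ln(1+e^y)=\mathbb E(y-\zeta)_+$ for a standard logistic variable $\zeta$. Therefore

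$$f(p,\tau)\le a\kappa^se^{-s\tau}\,\mathbb Ee^{-s\zeta}=a\kappa^s\frac{\pi s}{\sin\pi s}\,e^{-s\tau}.$$

The fraction is increasing in $s\in(0,1)$, which completes the proof. ∎

We next choose the classes so that $w$ is close to $c$.

**Lemma 5.** Let $H<\infty$ and $D=\infty$. Partition the support of $\nu$ according to the pair $(i,j)=(\lfloor c-H\rfloor,\lfloor\ln(1/V)\rfloor)$. Then

$$0\le c-w\le2+\ln\frac1V+\ln\frac1{\nu(B)},\tag{8}$$

where $B$ is the class of the step. Moreover, $\mathbb E(c-w)^2\le K(1+\Delta)$.

*Proof.* The classes are finite. Within a class, both $\nu$ and $V$ vary by a factor of at most $e$, which gives (8). By (2), $\ln(1/V)$ has bounded second moment.

Put $\omega_B=(1+|i|)^{-2}(1+j)^{-2}$. Then $\mathbb E[\omega_B/\nu(B)]\le K$, so $[\ln(\omega_B/\nu(B))]_+$ has bounded second moment. Finally, $\ln^2(1+y)\le y$ gives $\mathbb E\ln^2(1/\omega_B)\le K(1+\Delta)$. ∎

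**Corollary 1.** If $H=\infty$, then $C=0$ for every $q\ge2$.

*Proof.* Take $D<\infty$ and the partition of Lemma 5 for the law $\nu_D$. The entropy $H_D$ of this law tends to infinity with $D$, and its value of $\Delta$ is at most $2H_D$. Hence

$$\mathbb Ew\ge\nu([1,D])\big(H_D-K\sqrt{1+H_D}\big)\to\infty.$$

Apply Lemma 4(i) with $t_0=0$, $\kappa=1$, $a=\ln q$ and $\theta=1/(2\ln q)$. It gives $C\le8e(\ln q)e^{-\theta\,\mathbb Ew}$. Let $D\to\infty$. ∎

From now on, $H$ is finite.

## IV. The Largest Capacity for Nonbinary Insertion Channels

**Theorem 6.** For every $q\ge3$, there are $K_q,\gamma_q>0$ such that, for all $H\ge0$,

$$(\ln q)e^{-H/\ln q}\le C_q^*(H)\le(1+K_qe^{-\gamma_qH})(\ln q)e^{-H/\ln q}.$$

We first estimate the mean cost, and then prove the two inequalities. Throughout this section, $D=\infty$.

### A. Calculation of $\mathbb E w$

**Lemma 7.** Let $\alpha=1-\max_z\nu(z)>0$. There is a partition for which $\mathbb P(w>0)\le\alpha$ and

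$$\mathbb Ew\ge H-K\alpha\ln\frac{2+H}\alpha.$$

*Proof.* Make a largest atom $z_0$ a class by itself, and partition the rest as in Lemma 5. Then $w(z_0)=0$, and (8) holds on the other classes. The atom $z_0$ contributes $-(1-\alpha)\ln(1-\alpha)\le\alpha$ to $H$. By (2),

$$\mathbb E[\ln(1/V);\ \xi\ne z_0]\le\alpha\ln(e/\alpha).$$

The mean of $\ln(1/\nu(B))$ is the entropy of the class. Given $\xi\ne z_0$, the means of $|i|$ and $j$ are at most $1+2H/\alpha$ and $1/\alpha$, respectively. An integer variable with mean absolute value $y$ has entropy at most $\ln(2e(1+y))$. The class entropy is therefore at most $h(\alpha)+K\alpha\ln((2+H)/\alpha)$. Adding these terms proves the claim. ∎

### B. Achievability

**Lemma 8** (Achievability). For all $q\ge2$ and $H\ge0$, we have $C_q^*(H)\ge(\ln q)e^{-H/\ln q}$.

*Proof.* Let $\mathcal O=\emptyset$ and $R=\lceil e^{H/\alpha}\rceil$. A step equals one with probability $1-\alpha$. Otherwise it is a *burst*, uniform on $\{2,\dots,R+1\}$. This law has entropy at least $H$. The bursts divide the input into stretches, each of which occupies consecutive output positions.

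Use i.i.d. uniform inputs, and let $y=\lceil\ln R/\ln q\rceil$. Let $\mathcal J$ list the input indices of all bursts, and the output location of each stretch longer than $y$. Then $I(X^n;Y)\ge I(X^n;Y\mid\mathcal J)-H(\mathcal J)$.

The burst indices cost $nh(\alpha)$ nats. If $k\ge1$ bursts separate a listed stretch from the previous listed stretch, or from the start, its location costs at most $\ln(kR)\le k+y\ln q$ nats. Given $\mathcal J$, a listed stretch of length $\ell$ yields $\ell\ln q$ nats. The expected sum of $(\ell-y)_+$ over all stretches is $(n-y)(1-\alpha)^y$. By Lemma 1,

$$C\ge(1-\alpha)^y\ln q-h(\alpha)-\alpha.$$

As $\alpha\to0$, we have $\alpha y\to H/\ln q$, and the claim follows. ∎

### C. Converse

**Lemma 9** (Converse). Let $q\ge3$ and $\alpha=1-\max_z\nu(z)>0$. Then

$$C\le(\ln q)\exp\Big(-\frac H{\ln q}-\frac{\alpha H}{20\ln^2q}+K\alpha\ln\frac{2+H}\alpha\Big).\tag{9}$$

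*Proof.* Put $t_0=\alpha/10$. Use the cost $\max\{w,t_0\}$, with $w$ from Lemma 7. Then $\Psi_0(T)=t_0(|T|-1)$ for nonempty $T$, so (6) holds with

$$\kappa=e^{t_0},\qquad a=\ln\big(1+(q-1)e^{-t_0}\big).$$

Since $q\ge3$, we have $1.03\le a\le\ln q-\alpha/20$. Also $p_{t_0}\le\alpha$, so the prefactor in Lemma 4(ii) is at most $e^{K\alpha}\ln q$. By Lemma 7, the exponent satisfies

$$\Lambda(1/a)=\frac{\mathbb E(w-t_0)_+}a\ge\frac H{\ln q}+\frac{\alpha H}{20\ln^2q}-K\alpha\ln\frac{2+H}\alpha.$$

This proves (9). ∎

*Proof of Theorem 6.* The lower bound is Lemma 8. If $\alpha=0$, then $H=0$ and $C\le\ln q$. Otherwise, maximize the sum of the last two terms in the exponent of (9) over all $\alpha>0$. The maximum is

$$K(2+H)\exp\Big(-1-\frac H{20K\ln^2q}\Big).$$

Thus each channel satisfies the upper bound of the theorem at its own entropy, for suitable $K_q$ and $\gamma_q$. That bound decreases in $H$, so it also holds for $C_q^*(H)$. ∎

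By (9), a law that attains a fixed fraction of $C_q^*(H)$ for large $H$ must have an atom of mass $1-O(1/H)$.

## V. The Largest Capacity for Binary Insertion Channels

**Theorem 10.** Every binary insertion channel satisfies $C\le Ke^{-H}$. Moreover, as $H\to\infty$,

$$C_2^*(H)=\Big(\frac e2+o(1)\Big)e^{-H},$$

and the geometric insertion channel attains this value asymptotically.

We write the symbols as $\pm1$ and put $N=e^H$. A sign with mean $y$ has relative entropy

$$\phi(y)=\tfrac12\big[(1+y)\ln(1+y)+(1-y)\ln(1-y)\big]$$

with respect to a fair sign. We have $y^2/2\le\phi(y)\le y^2$ and $\phi(y)=y^2/2+O(y^4)$.

Since $e/2>1$, it suffices to prove the asymptotic converse along sequences of channels with

$$H\to\infty,\qquad C\ge1/N.\tag{10}$$

In Subsections A–C and E, asymptotic notation refers to such a sequence. It is uniform in $n$, in the input, and in all indices.

### A. Calculation of the Spread of $c(\xi)$

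**Lemma 11.** Every binary insertion channel satisfies $C\le Ke^{-H-\Delta/16}$. Under (10),

$$\Delta=O(1),\qquad\mathbb E\min\{c,2H^4\}=H-o(1).$$

*Proof.* Take $D=\infty$ and the cost of Lemma 5. Lemma 4(i), with $t_0=0$, $\kappa=1$, $a=\ln2$ and $\theta=5/4$, gives $C\le Ke^{-\Lambda(5/4)}$. The variable

$$\psi=1+\tfrac14\big(\mathbf 1\{c>H\}-\mathbb P(c>H)\big)$$

has mean one and lies in $[0,5/4]$. Hence $\mathbb E[\psi;w>t]\le\min\{1,5p_t/4\}$. Also $\mathbb E[\psi c]=H+\Delta/8$. By Lemma 5,

$$\Lambda(5/4)\ge\mathbb E[\psi w]\ge H+\frac\Delta8-K\sqrt{1+\Delta}\ge H+\frac\Delta{16}-K.$$

This proves the first claim. Under (10), it gives $\Delta=O(1)$, and so $\mathbb E|w-H|=O(1)$.

We now apply Lemma 4(i) again, with $t_0=H^4$ and $a=H^{-2}$. For $t\ge t_0$, we have $\beta_1:=\mathbb P(w<H/2\mid w\le t)=O(1/H)$. Under the conditioning in (6), a consecutive pair of $T$ at distance $k$ contributes an independent factor of mean at most $\beta_1^k+e^{-H/2}$. For large $H$,

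$$\sum_{k\ge1}(\beta_1^k+e^{-H/2})e^{-ak}\le\tfrac12.$$

The sets $T\subset[\ell]$ with first element $i$ therefore contribute at most $2e^{a(\ell-i)}$. So (6) holds with $\kappa=2H^2$.

Take $\theta=H^2/2$. Since $p_{t_0}\le H^{-3}$, the lemma gives

$$C\le8eH^2\exp\big(-\tfrac12H^2\,\mathbb E(w-H^4)_+\big).$$

By (10), $\mathbb E(w-H^4)_+=O(1/H)$. Finally,

$$\mathbb E(c-2H^4)_+\le\mathbb E(w-H^4)_++H^{-4}\,\mathbb E(c-w)^2=o(1).\qquad∎$$

### B. Calculation of the Probability of Visiting a Position

For the rest of the converse, choose a finite $D$ with

$$\mathbb P(\xi>D)\le H^{-5}\le\mathbb P(\xi\ge D),$$

and put

$$r=\lceil H^{10}\rceil,\qquad m=2r\lceil H\rceil,\qquad M=\lceil H^{17}\rceil.$$

An interval of indices is *balanced* if every $r$ consecutive indices in it include at least $r/2$ unrevealed steps. The next lemma is the source of the constant $e$.

**Lemma 12.** There is $\rho=(e+o(1))/N$ such that, whenever $(k,k+M]$ is balanced,

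$$\sum_{l=r}^M\mathbb P(S_{k+l}-S_k=d\mid\Sigma)\le\rho\qquad\text{for every }d.$$

*Proof.* We condition on $\Sigma$ throughout. Put $g(z)=V(z)/\nu_D(z)\ge1$ and $R_l=S_{k+l}-S_k$. Let $\bar g_l$ be the average of $g$ over the unrevealed steps in $(k,k+l]$, and let $\xi_*$ be the last of these steps. By exchangeability,

$$\mathbb E[\bar g_l;\,R_l=d]=\mathbb E[g(\xi_*);\,R_l=d]\le\sum_{z\ge1}V(z)\,\mathbb P(R_l-\xi_*=d-z)=\mathbb P(R_l-\xi_*<d\le R_l).$$

The step $\xi_{k+l}$ either is $\xi_*$ or exceeds $D$. Hence the last event implies $R_{l-1}<d\le R_l$. These events are disjoint, so

$$\sum_{l=r}^M\mathbb E[\bar g_l;\,R_l=d]\le1.\tag{11}$$

We have $\ln g=c+\ln\nu([1,D])-\ln(1/V)$. By (2), Lemma 11 and the choice of $D$, the variable $\min\{\ln g,2H^4\}$ has mean at least $H-1-o(1)$ under $\nu_D$. Its sample average is at most $\ln\bar g_l$. Hoeffding's inequality, with deviation $H^{-1/4}$, shows that $\bar g_l\ge e^{H-1-o(1)}$ except with probability $\exp(-H^{3/2}/4)$. By (11), the sum in the lemma is at most

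$$e^{1-H+o(1)}+M\exp(-H^{3/2}/4).\qquad∎$$

We also need a rough estimate that covers short pieces of the walk. Call a step *good* if $\xi\le D$ and $\nu(\xi)\le N^{-1/2}$. By Lemma 11, the probability $\beta$ that a step is not good is $o(1)$. A step conditioned to be good has all its atoms of mass at most $2N^{-1/2}$.

For a fixed index $i$, define the $\Sigma$-measurable function

$$\bar u(d)=\min\Big\{1,\ \sum_{k\ge0:\,|k-i|\le M}\ \sum_{l=1}^M\mathbb P(S_{k+l}-S_k=d\mid\Sigma)\Big\}.$$

Its sum over $d$ is at most $3M^2$. Condition on $\Sigma$ and on which steps are good. Increments of $S$ over disjoint index intervals are then independent. If an increment contains a good step, its value of $\bar u$ has conditional mean at most $\varepsilon:=6M^2N^{-1/2}$. Averaging, we obtain for $i_0<\dots<i_t$ that

$$\mathbb E\prod_{a=1}^t\bar u(S_{i_a}-S_{i_{a-1}})\le\prod_{a=1}^t(\beta^{\,i_a-i_{a-1}}+\varepsilon),\qquad b:=\sum_{k=1}^M(\beta^k+\varepsilon)=o(1).\tag{12}$$

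The same bound holds if a factor is omitted on both sides. If we restrict to the event that $\xi_{i_0+1}$ is good, the first factor on the right can be replaced by $\varepsilon$.

### C. Calculation of the Conditional Mean of an Output Bit

For each output position $j$, we reveal the walk up to a stopping index well before it reaches $j$. Put

$$F_k=S_k+\sum_{l=k+1}^{k+m}\max\{\xi_l,D\},\qquad\sigma_j=\min\{k\ge0:F_k\ge j\text{ and }\xi_{k+1}\text{ is good}\}.$$

The sequence $F_k$ is increasing, and $F_k-S_k$ is determined by $\Sigma$. Let $\mathcal F_j$ be generated by $\Sigma$, $\sigma_j$ and $\xi_1,\dots,\xi_{\sigma_j}$. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $\hat Y_1,\dots,\hat Y_{j-1}$.

Given $\mathcal F_j$ with $\sigma_j=k$, the later steps are independent and have their usual laws given $\Sigma$, except that $\xi_{k+1}$ is conditioned to be good. We write $S'$ for an independent continuation from $S_k$ with this law, and $\mathbb E'$ for the average over it. The conditioning multiplies probabilities by at most $(1-\beta)^{-1}$.

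Let $\Omega_k$ be the event that at least $m$ steps with indices in $(k+m,k+M]$ are at least $D$. It implies $S_{k+M}>F_k$. A binomial tail bound gives $\mathbb P(\Omega_k^c)\le e^{-m}$ for large $H$. We call $j$ *regular* if $k=\sigma_j$ satisfies the following conditions:

1. Some step with index in $(k-m/2,k]$ is good.
2. The interval $(k,k+2M]$ is balanced.
3. $\mathbb P(\Omega_k^c\mid\Sigma)\le N^{-3}$.

Regularity is $\mathcal F_j$-measurable. By condition 1 and the minimality of $\sigma_j$, we have $F_{k'}<j$ for some $k'\in[k-m/2,k)$. Since $S'_{k+m/2}\le F_{k'}$,

$$\text{every continuation needs more than }m/2\text{ steps to reach a regular }j.\tag{13}$$

Put $v_l'=x_l$ if $l\le n$ and $\xi_l'\notin\mathcal O$, and $v_l'=0$ otherwise. For regular $j$, define

$$\Pi_j(y)=\prod_{l>k:\,S_l'<j}(1+v_l'y_{S_l'}),\qquad L_j=\mathbb E'\Pi_j,$$

$$Z_j=\mathbb E'\big[\Pi_j;\ S_l'=j\text{ for some }k<l\le\min\{k+M,n\}\big].$$

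Given $\mathcal F_j$, the output on $(S_k,j)$ has density $L_j$ with respect to $\mathsf U$. By Bayes' rule,

$$|\mathbb E[\hat Y_j\mid\mathcal G_j]|\le\mathbb P(j\in\{S_1,\dots,S_n\}\mid\mathcal G_j)=\frac{Z_j}{L_j}+\pi_j,\tag{14}$$

where $\pi_j$ is the conditional probability that $j=S_i$ for some $\sigma_j+M<i\le n$. The inequality in (14) also holds for irregular $j$. The next two lemmas control $L_j$ and $Z_j$.

**Lemma 13.** Fix $\delta\in(0,1)$ and let $i>2M$. With probability $1-o(1/N)$, the position $j=S_i$ is regular, satisfies $i-M<\sigma_j<i$, and has $L_j(\hat Y)\ge1-\delta$.

*Proof.* On $\Omega_{i-M}$ we have $F_{i-M}<S_i$, so $\sigma_j>i-M$. A good step with index in $(i-m,i]$ ensures that $\sigma_j<i$. For a fixed $k\in(i-M,i)$, the three regularity conditions fail with probabilities at most $\beta^{m/2}$, $2M2^rH^{-5r/2}$ and $N^3e^{-m}$, respectively. A union bound proves the first two assertions.

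For the third, fix $k$. Condition on $\Sigma$, on $\xi_1,\dots,\xi_k$, and on $\xi_{k+1}$ being good, and suppose that condition 3 holds. For $S_k<j\le F_k$, put

$$L_j^\circ=\mathbb E'[\Pi_j;\ S'\text{ satisfies }\Omega_k].$$

This is at most $L_j$ whenever $\sigma_j=k$. Under $\mathsf U$, it is a nonnegative martingale in $j$ with mean at least $1-N^{-3}$. Write $L^\circ$ for its terminal value. Its Fourier coefficient at $A$ is bounded in absolute value by the probability that the first $M$ points of $S'$ contain $A$.

Let $G$ be the number of points shared by two independent continuations in their first $M$ steps. The first step is good, so $\mathbb P(G\ge1\mid\Sigma)\le\varepsilon$. Theorem 2 and Hölder's inequality give

$$\|L^\circ-\mathbb E_{\mathsf U}L^\circ\|_8^8\le\big(\mathbb E[8^G-1\mid\Sigma]\big)^4\le\varepsilon^3\,\mathbb E[8^{4G}\mid\Sigma].$$

Expand $8^{4G}$ over subsets of the common points, and use the Markov property and (12). After averaging over $\Sigma$,

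$$\mathbb E\,8^{4G}\le(1-\beta)^{-2}\sum_{t\ge0}(8^4b)^t=O(1).$$

By Doob's inequality, the $\mathsf U$-probability that $L_j^\circ$ ever falls below $1-\delta$ is $O(\delta^{-8}\varepsilon^3)$ on average over $\Sigma$.

The law of the actual output, restricted to $\Omega_k$, has density $L^\circ$. Stop the martingale when it first falls below $1-\delta$. Its value is then less than one, so the same bound holds for the actual output on $\Omega_k$. Summing over $k\in(i-M,i)$ gives a total probability of $O(M\delta^{-8}\varepsilon^3+Me^{-m})=o(1/N)$. ∎

**Lemma 14.** Put $u_j=\mathbb E_{\mathsf U}Z_j$. Then

$$\sum_j\mathbb E[u_j^2;\ j\text{ regular}]\le\frac{n\rho}{1-\beta},\qquad\sum_j\mathbb E[\operatorname{Var}_{\mathsf U}Z_j;\ j\text{ regular}]=o(n/N).$$

*Proof.* By (13) and Lemma 12, $u_j\le\rho/(1-\beta)$ for regular $j$. Also $u_j\le\mathbb P(j\in\{S_1,\dots,S_n\}\mid\mathcal F_j)$. Multiplying these bounds and summing over $j$ proves the first claim.

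Let $\mathcal S'=\{S_l':k<l\le\min\{k+M,n\}\}$. By Parseval's identity,

$$\operatorname{Var}_{\mathsf U}Z_j\le\sum_{\emptyset\ne A\subset(S_k,j)}\mathbb P'(A\cup\{j\}\subset\mathcal S')^2.$$

The square involves two independent continuations, and we take one of them to be the actual walk. It therefore suffices to show that, for each $i\le n$, the quantity

$$\sum_{t\ge2}\ \sum_{\sigma=i_0<i_1<\dots<i_t=i}\mathbb P'(S_{i_1},\dots,S_{i_t}\in\mathcal S')\tag{15}$$

has expectation $o(1/N)$ on the event that $S_i$ is regular and $\sigma:=\sigma_{S_i}\ge i-M$.

Write $\bar u_a=\bar u(S_{i_a}-S_{i_{a-1}})$. By the Markov property, each probability in (15) is at most $2\prod_a\bar u_a$. By (12), the terms with $t>\lceil H\rceil$ contribute at most $2\sum_{t>H}b^t=o(1/N)$, even after summing over all possible $i_0$.

Suppose that $t\le\lceil H\rceil$. By (13), $S'$ uses at least $r$ steps on one of the $t$ legs between successive targets. Applying Lemma 12 to that leg bounds the probability by

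$$2\rho\sum_{a=1}^t\prod_{a'\ne a}\bar u_{a'}.$$

For $a=1$, the product does not involve $\sigma$. We sum only over $i_1,\dots,i_{t-1}$, and (12) gives a contribution of at most $2\rho\sum_{t\ge2}b^{t-1}=o(1/N)$.

For $a\ge2$, we also sum over $i_0$. The first leg starts with a good step, so it contributes at most $M\varepsilon$. The omitted leg has at most $M$ possible lengths. The total is at most $2\rho M^2\varepsilon\sum_{t\ge2}tb^{t-2}=o(1/N)$. ∎

### D. Achievability

**Lemma 15** (Achievability). As $H\to\infty$, the binary geometric insertion channel satisfies $C\ge(e/2-o(1))e^{-H}$.

*Proof.* Let $\mu=\mathbb E\xi$, so that $H=\mu h(1/\mu)=\ln(e\mu)-o(1)$. Take $\lfloor\mu^{0.6}\rfloor$ independent fair signs $\chi_k$, and send each of them $\ell=\lfloor\mu^{0.9}\rfloor$ times in a row. The block length is $n\sim\mu^{1.5}$. Let $Q_k$ be the sum of $\hat Y_j$ over the window $(k-1)\ell\mu<j\le k\ell\mu$.

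For $i\le n$, the position $S_i$ has mean $i\mu$ and standard deviation at most $\mu\sqrt n=o(\ell\mu)$. By Chebyshev's inequality, the expected number of copies of $\chi_k$ in window $k$ is $(1-o(1))\ell$. This number equals $\mathbb E[\chi_kQ_k]$.

The number of transmitted symbols in a window is dominated by a binomial variable with mean at most $\ell+1$. Hence $\mathbb EQ_k^2\le\ell\mu+O(\ell^2)=(1+o(1))\ell\mu$. By the Cauchy–Schwarz inequality,

$$I(\chi_k;Q_k)=\mathbb E\,\phi(\mathbb E[\chi_k\mid Q_k])\ge\frac{(\mathbb E[\chi_kQ_k])^2}{2\,\mathbb EQ_k^2}\ge(1-o(1))\frac\ell{2\mu}.$$

The signs are independent, so $I(X^n;Y)\ge(1-o(1))n/(2\mu)$. Also $H(S_n)\le\ln(en\mu)=o(n/\mu)$. By (1), $C\ge(1-o(1))/(2\mu)$, as required. ∎

### E. Converse

**Lemma 16** (Converse). Under (10), $C\le(e/2+o(1))/N$.

*Proof.* By the chain rule and the convexity of $\phi$,

$$\mathbb E\,\mathrm{KL}(P_{x|\Sigma}\|\mathsf U)\le\sum_j\mathbb E\,\phi(\mathbb E[\hat Y_j\mid\mathcal G_j]).\tag{16}$$

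Fix $\delta\in(0,1)$. Call $j$ *exceptional* if it is irregular or $L_j<1-\delta$. This event belongs to $\mathcal G_j$. By (14) and $\phi(y)\le|y|$, exceptional positions contribute at most

$$\sum_{i\le n}\mathbb P(S_i\text{ is exceptional})\le2M+o(n/N)$$

to (16), where we used Lemma 13. The same lemma gives $\sum_j\mathbb E[\pi_j;\ j\text{ regular}]\le2M+o(n/N)$.

There is a constant $K_\delta$ such that, for $y\in[0,1]$ and all sufficiently small $y_0\ge0$,

$$\phi(y)\le(\tfrac12+\delta)y_0^2+K_\delta(y-y_0)^2.$$

If $y\le(1+\delta/4)y_0$, this follows from the expansion of $\phi$ at zero. Otherwise $y\le(1+4/\delta)(y-y_0)$, and we use $\phi(y)\le y^2$.

At a nonexceptional position, apply this inequality with $y=Z_j/L_j+\pi_j$ and $y_0=u_j/L_j=O(1/N)$. Average over the output, whose density given $\mathcal F_j$ is $L_j$. The contribution of position $j$ is at most

$$\mathbb E\left[\frac{(\frac12+\delta)u_j^2+2K_\delta\operatorname{Var}_{\mathsf U}Z_j}{1-\delta}+2K_\delta\pi_j;\ j\text{ regular}\right].$$

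Sum over $j$, use Lemma 14, and let $n\to\infty$ in (3). This gives

$$C\le\frac{\frac12+\delta}{1-\delta}\cdot\frac{e+o(1)}N.$$

Since $\delta$ is arbitrary, the claim follows. ∎

Theorem 10 follows from Corollary 1 and Lemmas 11, 15 and 16.

## VI. Conclusions

For channels with uniform inserted symbols and i.i.d. insertion lengths, the entropy of the lengths alone forces the capacity to decay exponentially. We found the exact exponent and the exact leading constant of the best such bound for every alphabet size. The laws that come within a constant factor of it at large entropy are of opposite kinds. For $q\ge3$, including the DNA alphabet, they must be nearly deterministic. For $q=2$, they must be nearly flat, in the sense that $\mathbb E|c-H|$ stays bounded.

The results do not give the exact value of $C_q^*(H)$ at a fixed $H>0$. In particular, we do not know whether the lower bound in Theorem 6 is an equality for all sufficiently large $H$. The corresponding problem for nonuniform inserted symbols is also not addressed here.

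## References

[1] B. Tegin and T. M. Duman, "Capacity approximations for insertion channels with small insertion probabilities," arXiv preprint, Nov. 2024.

[2] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, vol. 3, no. 4, 1967.

[3] R. G. Gallager, "Sequential decoding for binary channels with noise and synchronization errors," MIT Lincoln Laboratory Group Report, 1961.

[4] K. S. Zigangirov, "Sequential decoding for a binary channel with dropouts and insertions," *Probl. Inf. Transm.*, vol. 5, no. 2, 1969.

[5] M. Khoshnevisan and J. N. Laneman, "Intermittent communication," arXiv:1312.1421.

[6] M. Rahmati and T. M. Duman, "Bounds on the capacity of random insertion and deletion-additive noise channels," arXiv:1101.1310.

[7] D. Fertonani, T. M. Duman, and M. F. Erden, "Bounds on the capacity of channels with insertions, deletions and substitutions," *IEEE Trans. Commun.*, vol. 59, no. 1, 2011.

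[8] M. Cheraghchi and J. Ribeiro, "An overview of capacity results for synchronization channels," arXiv:1910.07199.

[9] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[10] F. Pernice, B. Isik, and T. Weissman, "Mutual information upper bounds for uniform inputs through the deletion channel," *IEEE Trans. Inf. Theory*, vol. 70, no. 7, 2024.

[11] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234.

[12] B. Sun, "Cubic information rates for i.i.d. inputs at high deletion probabilities," arXiv:2612.17815.

[13] I. Shomorony and A. Vahid, "Communicating over the torn-paper channel," arXiv:2005.12895.

[14] M. Harris and M. Keane, "Random coin tossing," *Probab. Theory Related Fields*, vol. 109, 1997.

[15] D. A. Levin, R. Pemantle, and Y. Peres, "A phase transition in random coin tossing," *Ann. Probab.*, vol. 29, no. 4, 2001.

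[16] M. Birkner, "A condition for weak disorder for directed polymers in random environment," *Electron. Commun. Probab.*, vol. 9, 2004.

[17] K. S. Alexander and Q. Berger, "Pinning of a renewal on a quenched renewal," arXiv:1608.03265.

[18] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[19] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, no. 2, 1970.
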